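\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\cp}{\mathcal{P}}
\newcommand{\cx}{\mathcal{X}}
\newcommand{\ve}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\pf}{\noindent{\bf Proof. }}
\newcommand{\epf}{\hfill$\blacksquare$\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Stochastic Approximation without a Common Root:\\ What Can Be Estimated, and at What Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider stochastic approximation procedures which read one i.i.d.\ observation per step and store only the current estimate. Their regression functions may change with time and need not vanish at the target. A scalar linear procedure of this kind can estimate every real functional that has a consistent estimator at all, provided the laws in the model have finite relative entropy with respect to one probability measure. The rate of convergence is governed by the algebraic degree $d$ of the level sets of the functional. For smooth real functionals without critical points on a finite sample space, and updates that are smooth uniformly in time, the best almost sure rate exponent attainable on some open set of laws is exactly
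$$
\frac{1}{2+2\lceil\log_2 d\rceil}.
$$
Over all laws with enough moments, the best exponent for such updates is $1/4$ for the variance, $1/6$ for the kurtosis and $1/8$ for the squared skewness. The entropy of a law on three or more points can be estimated consistently, but at no polynomial rate.
\end{abstract}

\section{Introduction}

The starting point of this paper is the class of stochastic approximation (SA) procedures with dynamically changing regression functions studied by Sharia (2014) and Sharia and Zhong (2015, 2016). Those papers give conditions under which a given procedure converges, and bound its rate. We ask the converse questions: which quantities can such a procedure estimate, and what is the best rate for each of them?

To see the difficulty, let $X_1,X_2,\dots$ be i.i.d.\ with an unknown law $P$, and suppose that $z^0=T(P)$ is to be estimated by
\begin{equation}\label{SA0}
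Z_t=Z_{t-1}+\gamma_t\psi_t(Z_{t-1},X_t),\qquad t=1,2,\dots
\end{equation}
The regression function at step $t$ is $R_t(z)=E_P\psi_t(z,X)$. In Robbins and Monro (1951) it does not depend on $t$, and $z^0$ is its root. Sharia and Zhong let it depend on $t$, but keep $z^0$ as a common root of all the $R_t$. Now $R_t(z)$ is linear in $P$. So if $T(P)$ is the unique common root, and $T$ takes the same value at two laws, it takes that value at their mixtures too. The same is true in the averaging theory of Kushner and Yin (2003) when the target is the unique root of a limit of time averages of the $R_t$. This convexity of level sets is a well-known restriction on estimating equations (Osband (1985), Gneiting (2011), Steinwart et al.\ (2014)). It already excludes the variance.

The restriction does not apply to the recursion \eqref{SA0} itself. Consider
\begin{equation}\label{var}
Z_t=Z_{t-1}+\frac{X_t^2-Z_{t-1}}{t}+\frac{X_t}{t^{3/4}}\Big(\cos\sqrt t-Z_{t-1}\sin\sqrt t\Big).
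\end{equation}
The cosine term makes $Z_t$ oscillate, with a vanishing amplitude proportional to $EX$. The sine term multiplies this oscillation by $EX$ again, and so produces the missing drift $-(EX)^2/t$. We show that $t^\alpha(Z_t-\mathrm{Var}\,X)\to0$ almost surely for every $\alpha<1/4$, provided $EX^4<\infty$. We also show that no procedure with uniformly smooth updates achieves an exponent above $1/4$ for all such laws.

The general results are as follows. Put
\begin{equation}\label{alpha}
\alpha(d)=\frac1{2+2\lceil\log_2d\rceil}\quad(d=1,2,\dots),\qquad \alpha(\infty)=0 .
\end{equation}
\begin{itemize}
\item For any step-sizes satisfying the Robbins--Monro conditions, scalar linear procedures with bounded coefficients estimate exactly the pointwise limits of continuous functions of finitely many bounded expectations. In models of finite relative entropy these are all the consistently estimable functionals (Theorem \ref{univ}).
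\item If $T(P)$ is a globally stable, non-degenerate root of an equation of degree $d$ in the mean of a square integrable statistic, then a smooth procedure has error $O(t^{-\alpha(d)}\log^5t)$ almost surely (Theorem \ref{upper}).
\item If the model contains an open set of laws on a finite set, on which $T$ has full rank and level sets of degree $d$, then no smooth procedure attains an exponent above $\alpha(d)$, whatever its step-sizes and its non-random convex truncations (Theorem \ref{lower}).
\item For smooth real functionals without critical points on a finite sample space, the two bounds match locally (Theorem \ref{class}). The only possible best exponents are $1/2,1/4,1/6,\dots$ and $0$. An exponent above $1/4$ forces a classical unbiased estimating equation to exist locally (Corollary \ref{conv}).
\end{itemize}

The following heuristic explains \eqref{alpha}. A procedure with error $\delta$ can only make excursions of size $\delta$. The commutator of two excursions multiplies their coefficients, and so can double the degree in $P$. It has size $\delta^2$, and must be repeated $1/\delta$ times to form a new excursion. A unit drift of degree $2^L$ thus needs a path of length $\delta^{-L}$. Covering this path in $t$ steps creates noise of size $\delta^{-L}/\sqrt t$, which equals $\delta$ when $\delta=t^{-1/(2L+2)}$. The main work of the paper is to prove that no smooth procedure can do better.

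The usual ways round the convexity restriction change the recursion. One is to store auxiliary estimates, as in two time-scale and compositional SA (Borkar (1997), Wang et al.\ (2017)); see also Frongillo and Kash (2021). Another is to hold several observations at once. Casalaina-Martin et al.\ (2017), the closest statistical work, related the number of observations needed in a loss function to polynomials vanishing on level sets. In the present paper both the number of stored values and the number of observations per step are fixed, and the degree determines the rate. The theory of finite-state estimators (Cover (1969), Berg et al.\ (2023)) limits a different resource, namely the number of bits.

The constructions use ideas from other fields. Generating Lie brackets by oscillation is standard in control theory (Sussmann and Liu (1991)). That brackets yield polynomials in an unknown parameter is the basis of ensemble control (Li and Khaneja (2009), Agrachev et al.\ (2016)). Multiplication by nested commutators is due to Barrington (1989) and Ben-Or and Cleve (1992), and the cancellation of errors inside a commutator is familiar from the Solovay--Kitaev theorem (Dawson and Nielsen (2006)). The bisection in the lower bound is modelled on the sewing lemma of Feyel and de La Pradelle (2006). To our knowledge, the characterisation of the estimable functionals, the exponent \eqref{alpha} and the lower bound are new.

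\section{Main objects and notation}

Let $\cp$ be a set of probability laws on a measurable space $\cx$, and let $T:\cp\to\R^m$. The observations $X,X_1,X_2,\dots$ are i.i.d.\ with law $P\in\cp$, and $\cf_t=\sigma(X_1,\dots,X_t)$. A {\bf procedure} is a recursion in $\R^m$ of the form
\begin{equation}\label{SA}
Z_t=\Phi_{U_t}\big(Z_{t-1}+\gamma_t\psi_t(Z_{t-1},X_t)\big),\qquad t=1,2,\dots
\end{equation}
Here $\Phi_U$ is the Euclidean projection on a closed convex set $U$, and $U_t=\R^m$ is allowed. The value $Z_0$, the sets $U_t$, the bounded sequence $\gamma_t>0$ and the measurable functions $\psi_t$ are non-random and do not depend on $P$. A state-dependent matrix step-size can be absorbed into $\psi_t$.

A procedure is {\bf smooth} if each $\psi_t(\cdot,x)$ is infinitely differentiable and
$$
\sup_t\ \sup_{|z|\le r}|D^k\psi_t(z,x)|<\infty\qquad\mbox{for all }x\in\cx,\ k\ge0,\ r>0 .
$$
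An exponent $\alpha\ge0$ is {\bf attainable} on $\cp$ if some smooth procedure satisfies $t^\alpha(Z_t-T(P))\to0$ almost surely for every $P\in\cp$.

\begin{remark}{\rm
Some regularity is needed for the question of rates to be meaningful, since a merely measurable update can hide other statistics in the remote digits of $Z_t$. For the same reason the bounds and the step-sizes are not allowed to depend on past observations other than through $Z_{t-1}$.
}\end{remark}

A functional is {\bf elementary} if it has the form $\varphi(E_Pg_1(X),\dots,E_Pg_q(X))$, with bounded measurable $g_i$ and a continuous $\varphi:\R^q\to\R$.

Given distinct points $x_0,\dots,x_q\in\cx$, identify a law on these points with the vector $p$ of probabilities of $x_1,\dots,x_q$. A {\bf finite submodel} is a non-empty open set $W\subset\R^q$ of such laws, all belonging to $\cp$ and giving positive mass to each $x_i$. We write $T(p)$, $P_p$ and $E_p$ for $p\in W$.

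The {\bf degree} $\deg(T,W)$ is the least $d$ with the following property: for some non-empty open $W'\subset W$, every level set $\{p\in W':T(p)=z\}$ lies in the zero set of a non-zero polynomial of degree at most $d$. The polynomial may depend on $z$. If there is no such $d$, the degree is $\infty$. The degree does not change under affine changes of $p$, and does not decrease when $W$ is made smaller.

\medskip\noindent{\bf\em Convention.}

\noindent$\bullet$ {\em Convergence of random variables is almost sure, unless stated otherwise.}

\noindent$\bullet$ {\em $D$ denotes differentiation in $z$, and $\|g\|_k=\max_{i\le k}\sup_z|D^ig|$. The bracket of two vector fields is $[f,g]=(Dg)f-(Df)g$. The coordinate vectors are $\be_1,\dots,\be_m$.}

\noindent$\bullet$ {\em Cubes are closed and parallel to the axes. $Q[s]$ is the cube $Q$ with each face moved inwards by $s$. The constant $C$ may change from line to line.}

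\section{Convergence and rate of convergence}

We begin with convergence alone. Linear procedures suffice for this, and since the coordinates of $T$ can be treated separately, we take $m=1$.

\begin{theorem}\label{univ}
Let $T:\cp\to\R$, and let $\gamma_t>0$ satisfy $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$. The following are equivalent.
\begin{description}
\item[(C1)] $T$ is a pointwise limit on $\cp$ of a sequence of elementary functionals.
\item[(C2)] There are numbers $h_t\in[-1,1]$ and measurable functions $\beta_t:\cx\to[-1,1]$ such that
\begin{equation}\label{lin}
Z_t=Z_{t-1}+\gamma_t\big(h_t-\beta_t(X_t)Z_{t-1}\big)
\end{equation}
converges to $T(P)$ for every $P\in\cp$ and every $Z_0$.
\end{description}
Suppose in addition that each $P\in\cp$ has a density $f_P$ with respect to one probability measure $\mu$, and that $E_P\log^+f_P(X)<\infty$. Then both are equivalent to
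\begin{description}
\item[(C3)] Some sequence of estimators $\hat T_t(X_1,\dots,X_t)$ converges to $T(P)$ in probability for every $P\in\cp$.
\end{description}
\end{theorem}

\pf Assume (C1). For any $\epsilon>0$, the span of the functions $p\mapsto\exp(a^Tp)$ with $|a|\le\epsilon$ is dense in the continuous functions on a compact subset of $\R^q$. Indeed, differentiation at $a=0$ shows that its closure contains all monomials. Hence $T$ is the pointwise limit of finite sums
$$
T_k(P)=\sum_ic_{ki}\exp\big(E_Pg_{ki}(X)\big),\qquad \sup_x|g_{ki}(x)|\le1/k .
$$
Choose integers $N_k\ge2k(1+\sum_i|c_{ki}|)$. Consider the differential equation
\begin{equation}\label{ode}
\dot z(s)=h(s)-\big[\lambda(s)+E_P\dot g(s,X)\big]z(s),\qquad z(0)=0,\quad g(0,\cdot)=0 .
\end{equation}
We define the controls $h,\lambda,\dot g$ on consecutive unit intervals. On each interval, the controls not mentioned are zero. A $k$-cycle starts with an interval on which $\lambda=-\log(1-1/N_k)$. Then, for each $i$, it has three intervals, on which
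$$
\dot g=g_{ki},\qquad h=c_{ki}/N_k,\qquad \dot g=-g_{ki}
$$
respectively. Together these three intervals add $N_k^{-1}c_{ki}\exp(E_Pg_{ki})$ to $z$. So a $k$-cycle maps $z$ to $z+(T_k(P)-z)/N_k$, and the intermediate values differ from $z$ by at most $C(1+|z|)/k$.

For $k=1,2,\dots$ in turn, run the $k$-cycle $N_k$ times. This multiplies $z-T_k(P)$ by a factor in $(0,e^{-1})$. It follows that $z(s)\to T(P)$. Moreover, $|g|$, $|h|$ and $|\lambda+\dot g|$ are at most $1$, and $\int_0^\infty\lambda=\infty$.

Let $s_t=\gamma_1+\dots+\gamma_t$. Let $h_t$ and $\beta_t(x)$ be the averages of $h(s)$ and $\lambda(s)+\dot g(s,x)$ over $[s_{t-1},s_t]$; they do not depend on $P$. Put $b_t=E_Pg(s_t,X)$ and $\lambda_t=\int_{s_{t-1}}^{s_t}\lambda$. By \eqref{ode},
$$
z(s_t)=a_tz(s_{t-1})+\gamma_th_t+O(\gamma_t^2),\qquad
a_t=e^{b_{t-1}-b_t-\lambda_t}=1-\gamma_tE_P\beta_t+O(\gamma_t^2).
$$
Thus $\Delta_t=Z_t-z(s_t)$ satisfies
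$$
\Delta_t=a_t\Delta_{t-1}-\gamma_t\big(\beta_t(X_t)-E_P\beta_t\big)Z_{t-1}+O(\gamma_t^2)(1+|\Delta_{t-1}|).
$$
Lemma \ref{RS} in the Appendix, with $c_t=C\gamma_t^2$, gives $\Delta_t\to0$. This proves (C2).

For the converse statements, it is enough to find elementary functionals $A_t$ converging to $\arctan T$. Truncating $A_t$ to $[-\pi/2+1/t,\pi/2-1/t]$ and taking the tangent then gives (C1).

Under (C2), $Z_t$ is a polynomial in the bounded variables $\beta_s(X_s)$, $s\le t$. By independence, the expectation of any polynomial in $Z_t$ is elementary. By the Weierstrass theorem, $E_P\arctan Z_t$ is uniformly within $1/t$ of an elementary functional, and (C1) follows.

Clearly (C2) implies (C3). Under (C3), let $Y_t=\arctan\hat T_t$. Choose a finite linear combination $Y_t'$ of indicators of measurable rectangles in $\cx^t$, with $|Y_t'|\le\pi/2$ and $\int|Y_t-Y_t'|\,d\mu^t\le e^{-t^2}/t$. Then
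$$
E_P|Y_t-Y_t'|\le\frac1t+\pi P\Big\{\sum_{s\le t}\log^+f_P(X_s)>t^2\Big\}\longrightarrow0 .
$$
So $A_t=E_PY_t'$ is elementary and converges to $\arctan T(P)$. \epf

\begin{remark}{\rm
Condition (C1) can often be checked directly by rounding $X$ to finer and wider finite grids. It holds, for example, for every weakly continuous functional on the set of all laws on $\R$. It also holds for the expected shortfall and the Gini mean difference on the laws with a finite mean.
}\end{remark}

The rest of the section concerns rates. We first show how to imitate a vector field which is polynomial in a parameter $p\in\R^q$ by fields which are affine in $p$.

A {\em factor} is a real function $a_0(z)+\sum_ja_j(z)p_j$ with smooth, compactly supported coefficients. A field of {\em level} $l$ is a finite sum of fields $a\,\be_i$, where $a$ is a product of $2^l$ factors. Fields of level $0$ are called {\em letters}, and finite sequences of letters are called {\em words}. Given an integer $N\ge1$, the {\em flow} of a word is obtained by solving $\dot z=v(z,p)$ for each of its letters $v$ in turn, for time $1/N$ each. In the next lemma, $O(\cdot)$ refers to every norm $\|\cdot\|_k$ and is uniform over bounded sets of $p$.

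\begin{lemma}\label{words}
Let $v$ be a field of level $l$. There are an integer $c$, a finite set of letters, and for each $N$ a word of length $cN^l$ in these letters, whose flow is $\id+O(N^{-1})$ at all times and ends at $\id+v/N+O(N^{-2})$.
\end{lemma}

\pf For $l=0$ take the one-letter word $v$. Let $l\ge1$. For real functions $a,b$,
$$
ab\,\be_i=\big[\tfrac12a\,\be_i,\ z_ib\,\be_i\big]+\big[\tfrac12b\,\be_i,\ z_ia\,\be_i\big].
$$
Hence $v$ is a finite sum of brackets $[v',v'']$ of fields of level $l-1$.

Let $F=\id+f$ and $G=\id+g$ be the end maps of the words for $v'$ and $v''$. Reversing a word and changing the signs of its letters inverts its end map exactly, and the new flow is again $\id+O(N^{-1})$ at all times. By Taylor's formula, $G\circ F-F\circ G=[f,g]+O(N^{-3})$. Since $(F\circ G)^{-1}=\id+O(N^{-1})$,
$$
G^{-1}\circ F^{-1}\circ G\circ F=\id+[f,g]+O(N^{-3})=\id+N^{-2}[v',v'']+O(N^{-3}).
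$$
Concatenating these commutator words over all the brackets gives the end map $\id+v/N^2+O(N^{-3})$. Repeat the resulting word $N$ times and apply Lemma \ref{comp}. \epf

\begin{theorem}\label{upper}
Let $T:\cp\to\R^m$ and $1\le d<\infty$. Suppose that
\begin{description}
\item[(A1)] $H:\cx\to\R^q$ is measurable, and $E_P|H(X)|^2<\infty$ for every $P\in\cp$;
\item[(A2)] $R(z,p)$ is an $\R^m$-valued polynomial in $p\in\R^q$ of degree at most $d$, whose coefficients are infinitely differentiable functions of $z\in\R^m$;
\item[(A3)] for every $P\in\cp$ and $r>0$ there is $c_0>0$ such that
$$
(z-T(P))^TR\big(z,E_PH(X)\big)\le-c_0|z-T(P)|^2\qquad\mbox{whenever }|z-T(P)|\le r .
$$
\end{description}
Then there is a smooth procedure, with $U_t=\R^m$, $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$, such that
$$
Z_t-T(P)=O\big(t^{-\alpha(d)}\log^5t\big)
$$
almost surely, for every $P\in\cp$ and every $Z_0$.
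\end{theorem}

\pf Let $L=\lceil\log_2d\rceil$, $\alpha=\alpha(d)$, $p=E_PH(X)$ and $z^0=T(P)$. For an integer $r\ge1$, let $\chi_r:\R^m\to[0,1]$ be smooth, compactly supported and equal to $1$ for $|z|\le r$. Put $R^{(r)}=\chi_r^{2^L}R$. Write each monomial of each component of $R$ as a product of $2^L$ functions affine in $p$, and multiply each of these by $\chi_r$. This represents $R^{(r)}$ as a field of level $L$. In the construction of Lemma \ref{words}, the integer $c$ then does not depend on $r$. On any fixed ball, the letters do not depend on $r$ once $r$ is large.

A {\em round} with parameters $(r,N)$ is defined as follows. Repeat the word for $R^{(r)}$ $N$ times. For each letter $v$, make $N^{L+1}$ steps of \eqref{SA} with
$$
\gamma_t=\gamma=N^{-L-2},\qquad \psi_t(z,x)=v(z,H(x)).
$$
The round has $n=cN^{2L+2}$ steps, so $n\gamma^2=c/N^2$. Since letters are affine in $p$, we have $E_P\psi_t(z,X)=v(z,p)$. Below, the constants $C_r$ are uniform in $N$, in the starting point, and over the laws in $\cp$ with $E_P|H|^2\le r^2$.

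Count steps from the start of the round, and let $\phi_t$ be the flow of the repeated word at time $t\gamma$. By Lemmas \ref{words} and \ref{comp}, the first two derivatives of $\phi_t$ and $\phi_t^{-1}$ are bounded by $C_r$. We have
$$
Z_t=\phi_t\circ\phi_{t-1}^{-1}(Z_{t-1})+\gamma\ve_t+O(\gamma^2),
$$
where $\ve_t$ is a martingale difference and $|\ve_t|\le C_r|H(X_t)-p|$. So $Y_t=\phi_t^{-1}(Z_t)$ satisfies
$$
|Y_t-Y_{t-1}-\gamma B_t\ve_t|\le C_r\gamma^2(1+|\ve_t|^2),
$$
with predictable matrices $B_t$ bounded by $C_r$. Doob's inequality gives
\begin{equation}\label{track}
E_P\max_{t\le n}|Z_t-\phi_t(Z_0)|\le C_r/N .
\end{equation}

Next, $R^{(r)}$ is bounded and Lipschitz, and it vanishes at $z^0$ by (A3). Hence $|R^{(r)}(z,p)|^2\le C_r|z-z^0|$. Using $\sqrt{1+y}\le1+y/2$, we see that the end map $G$ of one word satisfies
\begin{equation}\label{contr}
|G(z)-z^0|\le(1-c_1/N)|z-z^0|+C_r/N^2
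\end{equation}
whenever $(z-z^0)^TR^{(r)}(z,p)\le-c_1|z-z^0|^2$. One can always take $c_1=0$.

Now run rounds $j=1,2,\dots$ with $N_j=\lceil e^{\sqrt j}\,\rceil$, and with $r_j\to\infty$ so slowly that $C_{r_j}\le\sqrt j$ for large $j$. The procedure is smooth, because only finitely many different letters occur on each ball. Also $\sum\gamma_t=\sum cN_j^L=\infty$ and $\sum\gamma_t^2=\sum cN_j^{-2}<\infty$.

By the Markov inequality and the Borel--Cantelli lemma, the maximum in \eqref{track} is at most $j^2/N_j$ for all large $j$. Let $\Delta_j$ be the distance from $z^0$ at the end of round $j$. By \eqref{contr}, $\Delta_j\le\Delta_{j-1}+2j^2/N_j$ for large $j$, so $\Delta_j$ is bounded. The flows in all late rounds therefore stay in one random ball, on which $R^{(r_j)}=R$. By (A3) and \eqref{contr}, for some random $c_0>0$,
$$
\Delta_j\le e^{-c_0}\Delta_{j-1}+2j^2/N_j\qquad\mbox{for large }j .
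$$
The ratio of consecutive terms of $j^2/N_j$ tends to $1$. Hence $\Delta_j=O(j^2/N_j)$, and the same bound holds throughout round $j$. If step $t$ belongs to round $j\ge2$, then $N_{j-1}\le t\le cjN_j^{1/\alpha}$. Thus $j\le1+\log^2t$ and $j^2/N_j=O(t^{-\alpha}\log^5t)$. \epf

\begin{remark}{\rm
The step-sizes in this proof are $\gamma_t=t^{-1/2-\alpha(d)+o(1)}$. The power is the classical $t^{-1}$ for $d=1$. For $d=2$ it is $t^{-3/4}$, as in \eqref{var}.
}\end{remark}

\begin{theorem}\label{lower}
Let $T:\cp\to\R^m$. Suppose that
\begin{description}
\item[(B)] $\cp$ contains a finite submodel $W$ on which $T$ is continuously differentiable, with derivative of rank $m$.
\end{description}
Let $d=\deg(T,W)\le\infty$. Then no exponent $\alpha>\alpha(d)$ is attainable on $\cp$.
\end{theorem}

The plan of the proof is as follows. Over long stretches of time, the mean displacement of an accurate procedure is almost a polynomial in $p$ of degree less than $d$. This polynomial is small on a level set of $T$, and hence small for all $p$. A procedure which is too accurate therefore cannot move far enough to correct an early error.

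\medskip
\pf Suppose that a smooth procedure attains $\alpha>\alpha(d)$. We may assume that $\alpha<1$. Let $L=\lceil\log_2d\rceil$ if $d<\infty$, and let $L$ be large if $d=\infty$. In both cases
$$
\alpha(L+1)>1/2,\qquad 2^{L-1}<d .
$$
Let $\Pi_j$ be the space of polynomials in $p$ of degree at most $2^{j-1}$. Thus $\Pi_0$ consists of the constants and $\Pi_1$ of the affine functions. Since $r+1\le2^r$,
\begin{equation}\label{prod}
\mbox{a product of $r+1$ elements of $\Pi_{j-r}$ belongs to $\Pi_j$.}
\end{equation}
Write $w_t=\gamma_t\psi_t$. The letter $x$ ranges over $x_0,\dots,x_q$.

\medskip\noindent{\em Step 1. Uniformity.}
Shrinking $W$, assume that every $x$ has probability at least $\pi_0\in(0,1/2]$ under every $p\in W$. Let
$$
A_{n,p}=\big\{|Z_t-T(p)|\le t^{-\alpha}\mbox{ for all }t\ge n\big\}.
$$
The function $p\mapsto P_p(A_{n,p})$ is upper semicontinuous. Indeed, it is a decreasing limit of finite sums of non-negative continuous functions multiplied by indicators of closed sets. It tends to $1$ as $n\to\infty$. By Baire's theorem we can shrink $W$ again so that, for all large $n$,
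\begin{equation}\label{unif}
P_p(A_{n,p})\ge1-\pi_0/2\ge3/4\qquad\mbox{for all }p\in W .
\end{equation}

Since $\deg(T,W)>2^{L-1}$, there is a level set $\{p\in W:T(p)=z^*\}$ on which no non-zero element of $\Pi_L$ vanishes identically. Choose finitely many of its points such that evaluation at them is injective on $\Pi_L$. By the implicit function theorem, these points can be moved continuously to nearby level sets. So there is a cube $Q\subset T(W)$ centred at $z^*$ such that
\begin{equation}\label{rigid}
\sup_{p\in W}|g(p)|\le C\sup\{|g(p)|:\ p\in W,\ T(p)=z\}\qquad(g\in\Pi_L,\ z\in Q).
\end{equation}

The open set $T(W)$ contains a slightly larger cube. By consistency, the distances from its vertices to $U_t$ tend to zero. By convexity, $U_t$ contains a fixed neighbourhood of $Q$ for large $t$.

From now on $n$ is a large power of $2$, $\delta=n^{-\alpha}$, and constants do not depend on $n$. Let $n<t\le2n$ and $z=T(p)\in Q$. By \eqref{unif}, $A_{n,p}$ meets $\{X_t=x\}$ for every $x$. On the intersection, $Z_t$ is interior to $U_t$, so $|w_t(Z_{t-1},x)|=|Z_t-Z_{t-1}|\le2\delta$. Since $Dw_t$ is locally bounded uniformly in $t$,
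\begin{equation}\label{one}
|w_t(z,x)|\le C\delta\qquad(z\in Q,\ n<t\le2n).
\end{equation}
In particular, no truncation occurs at a step which starts in $Q$.

\medskip\noindent{\em Step 2. Scales and mean maps.}
Put
$$
\Lambda=n^\epsilon,\qquad\rho=\Lambda^m\delta,\qquad\eta=\Lambda\rho,\qquad\zeta=\Lambda^{-m-1}.
$$
Since $\alpha(L+1)>1/2$, we can fix $\epsilon>0$ so small that, for large $n$,
\begin{equation}\label{eps}
\eta\Lambda^2+\sqrt n\,(\eta\Lambda^2)^{L+1}\le\zeta/\Lambda .
\end{equation}
Fix an integer $k\ge\max(L+2,4/\epsilon)$. For functions of $z$ in a given cube and $p\in W$, use the weighted norms
$$
|g|_i=\max_{a\le i}\Lambda^{-a}\sup_{z,p}|D^ag|,\qquad i\le k .
$$
They satisfy $|gg'|_i\le C|g|_i|g'|_i$ and $|Dg|_i\le\Lambda|g|_{i+1}$. As $\eta\Lambda\le1$, substituting a map $\id+f$ with $|f|_i\le C\eta$ into $g$ increases $|g|_i$ by at most a constant factor.

Let $\Gamma=Q[1/\Lambda]\cap\Lambda^{-1}\mathbb Z^m$, a set of at most $C\Lambda^m$ points. Define
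$$
\omega_t(z)=\max_{x,x'}|w_t(z,x)-w_t(z,x')|,\qquad
\sigma_t=n^{-2}+\max_{z\in\Gamma}\omega_t(z),\qquad \sigma(I)=\sum_{t\in I}\sigma_t .
$$
By \eqref{one} and Lemma \ref{interp},
\begin{equation}\label{sig}
\sigma_t\le C\delta,\qquad |w_t(\cdot,x)-w_t(\cdot,x')|_k\le C\sigma_t\quad\mbox{on }Q .
\end{equation}
Let $J$ be the longest interval of integers $(n,\nu]$ with $\nu\le2n$ and $\sum_{t\in J}\sigma_t^2\le\rho^2$. Then $\sigma(J)\le\sqrt n\,\rho$.

Define the mean maps and the noise by
$$
F_t(z)=z+E_pw_t(z,X),\qquad \ve_t(z)=w_t(z,X_t)-E_pw_t(z,X).
$$
For $I=(s,t]$ put $F_I=F_t\circ\dots\circ F_{s+1}$ and $f_I=F_I-\id$. The dependence on $p$ is shown by a superscript when needed. For $I\subset J$, Taylor's formula gives
\begin{eqnarray}
Z_t-F_I(Z_s)&=&\sum_{u\in I}\big[F_{(u,t]}(Z_u)-F_{(u,t]}(F_u(Z_{u-1}))\big]\nonumber\\
&=&\sum_{u\in I}DF_{(u,t]}\big(F_u(Z_{u-1})\big)\,\ve_u(Z_{u-1})+O(\rho^2).\label{tele}
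\end{eqnarray}
This is valid as long as each $Z_{u-1}$ lies in $Q$ and $|D^2F_{(u,t]}|\le C$ on the segment joining $Z_u$ and $F_u(Z_{u-1})$. That segment is within $C\delta$ of $Z_{u-1}$.

\medskip\noindent{\em Step 3. The mean maps are close to the identity on short intervals.}
Call an interval $I\subset J$ {\em short} if
$$
(\eta\Lambda^2)^L\sigma(I)\le\rho .
$$
Single steps are short, and so are subintervals of short intervals. Let $Q_\ell=Q[6\ell\eta]$ and $M_\ell=3^\ell M_0$, where $M_0\ge1$ bounds all the $|D^kw_t|$ on $Q$. We claim that, for $\ell\le\log_2n$, every short $I$ with at most $2^\ell$ elements satisfies
\begin{equation}\label{claim}
|f_I|\le\eta,\qquad|D^kf_I|\le M_\ell\qquad\mbox{on }Q_\ell\times W .
\end{equation}
For $\ell=0$ this follows from \eqref{one}. Assume it for some $\ell<\log_2n$. In (a)--(c) below, all intervals are short and have at most $2^{\ell+1}$ elements, and no constant depends on $\ell$. When $I$ is split into an earlier and a later half, $I_1$ and $I_2$, we write $f_1=f_{I_1}$ and $f_2=f_{I_2}$. Then
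\begin{equation}\label{split}
f_I=f_1+f_2\circ(\id+f_1).
\end{equation}

(a) {\em Derivatives.} On $Q_\ell[\eta]$ we have $|f_I|\le2\eta$. Put $\lambda=(M_\ell/\eta)^{1/k}$. This is large, and $\lambda\le\Lambda$ because $M_{\ell+1}/\eta\le Cn^3\le\Lambda^k$. By Lemma \ref{interp}, $|D^if_1|$ and $|D^if_2|$ are at most $C\eta\lambda^i$ on $Q_\ell$ for $i\le k$.

Differentiate $f_2\circ(\id+f_1)$ $k$ times. One term is $(D^kf_2)\circ(\id+f_1)$. Every other term contains $b\ge1$ factors which are derivatives of $f_1$, and is at most $C\eta\lambda^k(\eta\lambda)^b$. Hence
$$
|D^kf_I|\le(2+C\eta\Lambda)M_\ell\le M_{\ell+1}\qquad\mbox{on }Q_\ell[\eta].
$$
Lemma \ref{interp}, now with $\Lambda$ in place of $\lambda$, gives
\begin{equation}\label{apriori}
|f_I|_k\le C\eta\qquad\mbox{on }Q_\ell[\eta].
\end{equation}
It remains to improve the bound $|f_I|\le2\eta$ to $|f_I|\le\eta$.

\smallskip
(b) {\em Approximation by polynomials in $p$.} For $I=(s,t]$ and $p,p'\in W$,
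$$
F_I^p-F_I^{p'}=\sum_{u\in I}\big[F^p_{(u,t]}\circ F_u^p-F^p_{(u,t]}\circ F_u^{p'}\big]\circ F^{p'}_{(s,u-1]} .
$$
The expression in brackets is an average of values of $DF^p_{(u,t]}$, applied to $F_u^p-F_u^{p'}$. By \eqref{sig}, $|F_u^p-F_u^{p'}|_k\le C\sigma_u$. Together with \eqref{apriori}, this gives
\begin{equation}\label{osc}
|f_I^p-f_I^{p'}|_L\le C\sigma(I)\qquad\mbox{on }Q_\ell[4\eta].
\end{equation}

For $0\le j\le L$, let $\kappa_j(I)=\inf|f_I-g|_{L-j}$. Here the norm is taken on $Q_{\ell+1}$, and the infimum is over functions $g$ which are smooth in $z$ and whose components belong to $\Pi_j$ for each $z$. We show by induction on $j$ that
\begin{equation}\label{kappa}
\kappa_j(I)\le C(\eta\Lambda\log n)^j\sigma(I).
\end{equation}
The case $j=0$ follows from \eqref{osc}. For $j\ge1$, expand \eqref{split}:
$$
f_I=f_1+f_2+\sum_{r=1}^{j-1}\frac{D^rf_2[f_1,\dots,f_1]}{r!}
+\int_0^1\frac{(1-\theta)^{j-1}}{(j-1)!}\,D^jf_2(z+\theta f_1)[f_1,\dots,f_1]\,d\theta .
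$$
In the $r$th term of the sum, replace $f_1$ and $f_2$ by nearly best approximations from $\Pi_{j-r}$. These can be taken with norm $|\cdot|_{L-j+r}$ at most $C\eta$, since $g=0$ is a competitor. By \eqref{prod}, the result has components in $\Pi_j$. So the distance of this term from $\Pi_j$, in the norm $|\cdot|_{L-j}$, is at most
$$
C(\eta\Lambda)^r\big(\kappa_{j-r}(I_1)+\kappa_{j-r}(I_2)\big).
$$
In the integral, replace $p$ by a fixed $p'$, one occurrence at a time. By \eqref{apriori} and \eqref{osc}, the error in the same norm is at most $C(\eta\Lambda)^j\sigma(I)$. The induction hypothesis now gives
$$
\kappa_j(I)\le\kappa_j(I_1)+\kappa_j(I_2)+C(\eta\Lambda)^j(\log n)^{j-1}\sigma(I).
$$
For a single step $\kappa_j=0$, because $F_t$ is affine in $p$. Bisect $I$ repeatedly down to single steps. There are at most $\log_2n$ generations, and $\sigma$ is additive within each. This proves \eqref{kappa}. Since $I$ is short and $\log n\le\Lambda$, we obtain
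\begin{equation}\label{kL}
\kappa_L(I)\le C\rho .
\end{equation}

(c) {\em Use of the level sets.} Let $z\in Q_{\ell+1}$ and $T(p)=z$. By \eqref{apriori}, formula \eqref{tele} holds on $A_{n,p}$. Multiply the $u$th term of its last sum by the indicator of $\{|Z_{u-1}-z|\le\delta\}$. This changes nothing on $A_{n,p}$, and produces a sum of martingale differences with second moment at most $C\rho^2$. By \eqref{unif} and Chebyshev's inequality, the sum has norm at most $C\rho$ for some outcome in $A_{n,p}$. For that outcome $Z_s$ and $Z_t$ are within $\delta$ of $z$. Therefore
$$
|f_I^p(z)|\le C\rho\qquad\mbox{whenever }T(p)=z\in Q_{\ell+1}.
$$
By \eqref{kL}, the function $p\mapsto f_I^p(z)$ is uniformly within $C\rho$ of a vector of polynomials from $\Pi_L$. These polynomials are at most $C\rho$ on the level set, and hence on all of $W$ by \eqref{rigid}. Thus $|f_I|\le C\rho\le\eta$ on $Q_{\ell+1}\times W$, which completes the proof of \eqref{claim}.

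\medskip\noindent{\em Step 4. The interval $J$ is the whole of $(n,2n]$.}
Cut any interval $I\subset J$ into successive maximal short intervals. As $\sigma_t\le\rho/2$, each piece $I'$ except the last has $(\eta\Lambda^2)^L\sigma(I')\ge\rho/2$. So there are at most $1+2\sqrt n\,(\eta\Lambda^2)^L$ pieces. By \eqref{claim} and Lemma \ref{interp}, each satisfies $\|f_{I'}\|_2\le C\eta\Lambda^2$ on $Q_{\log_2n}$. By \eqref{eps} and Lemma \ref{comp},
\begin{equation}\label{whole}
\|f_I^p\|_2\le\zeta\quad\mbox{on }Q[1/(2\Lambda)],\qquad\mbox{for all }I\subset J,\ p\in W .
\end{equation}

Let $z\in\Gamma$ and $T(p)=z$. Use \eqref{tele} with $I=J$, and replace the $u$th term of its last sum by $\ve_u(z)$. With the same indicators as in (c), the errors made are martingale differences. By \eqref{sig} and \eqref{whole}, their sum has second moment at most $C(\zeta+\Lambda\delta)^2\rho^2=o(\delta^2)$. Also $\rho^2\le\delta$. Hence
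$$
P_p\Big\{\Big|\sum_{u\in J}\ve_u(z)+f_J^p(z)\Big|\le C\delta\Big\}\ge\frac12 .
$$
The vector $f_J^p(z)$ is non-random. The $\ve_u(z)$ are independent, centred and bounded by $C\delta$. If a coordinate of their sum has variance $V>0$, the Berry--Esseen inequality bounds this probability by $C\delta/\sqrt V$. So $V\le C\delta^2$.

Since $E_p|\ve_u(z)|^2\ge\pi_0\,\omega_u(z)^2/2$, we get $\sum_{u\in J}\omega_u(z)^2\le C\delta^2$. Summing over $z\in\Gamma$,
$$
\sum_{u\in J}\sigma_u^2\le C\Lambda^m\delta^2=o(\rho^2).
$$
One further step would add at most $C\delta^2$. By the definition of $J$, it follows that $J=(n,2n]$.

\medskip\noindent{\em Step 5. The contradiction.}
Fix $p\in W$ with $T(p)\ne z^*$. Fix a closed ball $B$ centred at $z^*$, contained in the interior of $Q$ and not containing $T(p)$. For $n<t\le2n$, consider the last sum in \eqref{tele} with $I=(n,t]$, its $u$th term being multiplied by the indicator of $\{Z_{u-1}\in B\}$. These terms are martingale differences bounded by $C\sigma_u$, and $\zeta/\rho\ge\Lambda$. By the Azuma--Hoeffding inequality, all $n$ sums have norm at most $\zeta/2$, except with conditional probability at most $2mn\exp(-\Lambda^2/C)$ given $\cf_n$. Outside this exceptional event, \eqref{tele} and \eqref{whole} give
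$$
|Z_t-Z_n|\le2\zeta\qquad\mbox{for all $t\in(n,2n]$ such that }Z_n,\dots,Z_{t-1}\in B .
$$
Both $\zeta$ and the exceptional probabilities are summable over powers of $2$. So, for large $n$, given any history with $|Z_n-z^*|\le\delta$, the procedure stays in $B$ for ever with conditional $P_p$-probability at least $1/2$.

Such a history exists, by \eqref{unif} applied to a law $p^*$ with $T(p^*)=z^*$. Like every finite history, it has positive probability under $p$. Hence $Z_t$ fails to converge to $T(p)$ with positive $P_p$-probability, a contradiction. \epf

\section{The one-dimensional problem and the classical case}

For real functionals, the equation required by Theorem \ref{upper} can be recovered locally from the level sets. The two rate theorems then give the following classification.

\begin{theorem}\label{class}
Let $W$ be a finite submodel, and let $T:W\to\R$ be infinitely differentiable with non-vanishing gradient. Put $d=\deg(T,W)$. Then the supremum of the exponents which are attainable on some non-empty open subset of $W$ equals $\alpha(d)$.
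\end{theorem}

\pf The degree does not decrease on subsets, so Theorem \ref{lower} shows that the supremum is at most $\alpha(d)$. A continuous function on $W$ satisfies (C1), so the exponent $0$ is attainable. This settles the case $d=\infty$.

Let $d<\infty$, and let $W'$ be as in the definition of the degree. Shrinking $W'$, parametrise it by a diffeomorphism $p=\varphi(z,y)$ from the product of an interval and a ball, with $T(\varphi(z,y))=z$. For each $z$, consider the linear functionals $g\mapsto g(\varphi(z,y))$, indexed by $y$, on the polynomials of degree at most $d$. Their common kernel is non-zero.

Choose a value of $z$ at which their span has the largest dimension, and points $y_1,\dots,y_r$ giving a basis of that span. For nearby $z$ the same points give independent functionals, and so again a basis. The kernel therefore depends smoothly on $z$ there. We obtain non-zero polynomials $G(z,\cdot)$ of degree at most $d$, smooth in $z$, with $G(T(p),p)=0$ on an open set. Differentiating,
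$$
\partial_zG(T(p),p)\,\nabla T(p)+\nabla_pG(T(p),p)=0 .
$$

Suppose that $\partial_zG(T(p),p)$ vanished identically. Each $G(z,\cdot)$ is non-constant, so one of its partial derivatives would be a non-zero polynomial of degree less than $d$ vanishing on the level set. This contradicts the minimality of $d$. Changing the sign of $G$ if necessary, we find an open interval $\mathcal I$ and a non-empty open set $W''$ such that $\partial_zG<0$ on $\mathcal I\times W''$, and $T(W'')$ is relatively compact in $\mathcal I$.

Let $\theta:\R\to\mathcal I$ be smooth, with $\theta'>0$ and $\theta(z)=z$ on $T(W'')$. Then $R(z,p)=G(\theta(z),p)$ satisfies (A2) and (A3) on $W''$, with $H$ the vector of indicators of $x_1,\dots,x_q$. By Theorem \ref{upper}, every $\alpha<\alpha(d)$ is attainable on $W''$. \epf

The next corollary is a converse to the classical theory. It shows that beyond the exponent $1/4$, locally nothing is gained by giving up the common root.

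\begin{corollary}\label{conv}
Let $T$ and $W$ be as in Theorem \ref{class}, and suppose that some $\alpha>1/4$ is attainable on $W$. Then every non-empty open subset of $W$ contains another one on which $T(p)$ is the unique root of an equation $E_p\psi(z,X)=0$, where $\psi$ is smooth in $z$ and $\partial_zE_p\psi(z,X)<0$.
\end{corollary}

\pf By Theorem \ref{lower}, $T$ has degree $1$ on every non-empty open subset of $W$. The function $R$ constructed in the previous proof is then affine in $p$. Take $\psi(z,x)=R(z,H(x))$. \epf

\begin{remark}{\rm
Theorem \ref{class} is local because $G(\cdot,p)$ may have other roots far from $T(p)$. It identifies the exponent, and says nothing about the best logarithmic factor. For $m>1$, Theorems \ref{upper} and \ref{lower} match whenever their hypotheses hold with the same $d$, but we do not claim a classification of all vector functionals.
}\end{remark}

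\section{Special models and examples}

\subsection{The variance}

Let $EX^4<\infty$, $\mu=EX$ and $\sigma^2=\mathrm{Var}\,X$. We prove the rate claimed for \eqref{var}. Put
$$
b(s)=-\mu\int_s^\infty u^{-3/4}\sin\sqrt u\,du=-2\mu s^{-1/4}\cos\sqrt s+O(s^{-3/4}).
$$
Let $z(s)$, $s\ge1$, solve the mean equation
$$
\dot z=s^{-1}(\sigma^2+\mu^2-z)+\mu s^{-3/4}\big(\cos\sqrt s-z\sin\sqrt s\big).
$$
Then
\begin{eqnarray*}
\frac{d}{ds}\big(se^{b(s)}z(s)\big)&=&e^{b(s)}\big(\sigma^2+\mu^2+\mu s^{1/4}\cos\sqrt s\big)\\
&=&\sigma^2-\mu^2\cos(2\sqrt s)+\mu s^{1/4}\cos\sqrt s+O(s^{-1/4}).
\end{eqnarray*}
Integration gives $z(s)=\sigma^2+O(s^{-1/4})$.

The coefficients of the mean equation are $O(t^{-3/4})$ on $[t-1,t]$, and vary there by $O(t^{-5/4})$. So, for $0<\alpha<1/4$, the process $\Delta_t=t^\alpha(Z_t-z(t))$ satisfies the conditions of Lemma \ref{RS} for $t\ge2$, with
$$
b_t=b(t),\qquad\lambda_t=(1-\alpha)\log\frac t{t-1},\qquad c_t=C\big(t^{\alpha-5/4}+t^{2\alpha-3/2}\big).
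$$
Hence $t^\alpha(Z_t-\sigma^2)\to0$. The optimality of $1/4$ is a special case of the next example.

\subsection{Ratios of polynomials in moments}

Let $1,H_1,\dots,H_q$ be linearly independent functions and $p=E_PH(X)$. Consider $T=A(p)/B(p)$, where $A$ and $B$ are polynomials of degree at most $d$. Let $\cp$ consist of all laws with $E_P|H|^2<\infty$ and $B(p)>0$. Then $R=A-zB$ satisfies (A2) and (A3), so every $\alpha<\alpha(d)$ is attainable on the whole of $\cp$.

For the lower bound, choose $q+1$ points with affinely independent values of $H$. The moments $p$ are affine coordinates for the laws on these points. Suppose that there is a non-empty open set $W$ of such laws on which $B>0$ and $\nabla T\ne0$, and that $A-zB$ is irreducible of degree $d$ for all $z\in T(W)$. Two coprime polynomials cannot both vanish on a piece of a hypersurface. So any polynomial vanishing on an open piece of a level set is divisible by $A-zB$. Hence $\deg(T,W)=d$, and the supremum of the exponents attainable on $\cp$ is exactly $\alpha(d)$.

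The table lists some cases. Here $\mu_k$ is the $k$th central moment, while $c$, $v_1$ and $v_2$ are the covariance and the variances of a pair. The statistic $H$ consists of the monomials whose expectations occur.

\begin{center}
\begin{tabular}{llcc}
functional & $A-zB$ & $d$ & best exponent\\ \hline
mean & $p_1-z$ & 1 & $1/2$\\
variance & $\mu_2-z$ & 2 & $1/4$\\
regression slope & $c-zv_1$ & 2 & $1/4$\\
kurtosis & $\mu_4-z\mu_2^2$ & 4 & $1/6$\\
squared correlation & $c^2-zv_1v_2$ & 4 & $1/6$\\
squared skewness & $\mu_3^2-z\mu_2^3$ & 6 & $1/8$\\
central moment of order $k\ge2$ & $\mu_k-z$ & $k$ & $\alpha(k)$
\end{tabular}
\end{center}

To check irreducibility, pass from the raw moments to the means and the central moments. This change of variables is polynomial in both directions, and in the new variables each entry is clearly irreducible for $z\ne0$. To check the degrees, look at the terms containing only the means. In the last four rows their coefficients are $-3-z$, $1-z$, $4+z$ and $(-1)^{k-1}(k-1)$. It suffices to choose $W$ so that $T(W)$ avoids the finitely many exceptional values of $z$.

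The covariance matrix gives an example with $m>1$. Its level sets are given by $p_{ij}=z_{ij}+p_ip_j$, $i\le j$, and no non-zero affine function vanishes on an open piece of such a set. So the best exponent over laws with finite fourth moments is again $1/4$.

\subsection{Entropy}

Let $T=-\sum_ip_i\log p_i$ on the set of all laws on a finite set with at least three points. This functional is elementary. By Theorem \ref{univ}, it is estimated consistently by a procedure \eqref{lin} with $\gamma_t=1/t$.

However, no positive exponent is attainable. Let $W$ consist of the non-uniform laws with positive masses $p_0,p_1,p_2$ on three fixed points. Suppose that an arc of a level curve lies on an algebraic curve, which we may take irreducible. Then $p_0,p_1,p_2$ extend to meromorphic functions on a compact connected Riemann surface. One of them is non-constant, and so has a zero.

Continue the identity $\sum p_i\log p_i=-z$ analytically to a neighbourhood of this zero, and once around it. This gives $\sum n_ip_i=0$, where $n_i$ is the order of $p_i$ at that point, and not all $n_i$ vanish. Since $\sum p_i=1$, the arc must be a straight segment, which contradicts the strict concavity of $T$. Thus $\deg(T,W)=\infty$, and Theorem \ref{lower} applies.

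\section{Appendix}

\begin{lemma}\label{RS}
Let $b_t$, $\lambda_t\ge0$ and $c_t\ge0$ be non-random, with $b_t$ bounded, $\sum\lambda_t=\infty$ and $\sum c_t<\infty$. Suppose that an adapted real process satisfies $\Delta_t=e^{b_{t-1}-b_t-\lambda_t}\Delta_{t-1}+\xi_t$, where
$$
|E\{\xi_t\mid\cf_{t-1}\}|\le c_t(1+|\Delta_{t-1}|),\qquad E\{\xi_t^2\mid\cf_{t-1}\}\le c_t(1+\Delta_{t-1}^2).
$$
Then $\Delta_t\to0$.
\end{lemma}

\pf We use a time-dependent Lyapunov function, as in Lemma 3.1 of Sharia and Zhong (2015). For $V_t=e^{2b_t}\Delta_t^2$,
$$
E\{V_t\mid\cf_{t-1}\}\le(1+Cc_t)V_{t-1}+Cc_t-(1-e^{-2\lambda_t})V_{t-1}.
$$
The theorem of Robbins and Siegmund (1971) states that a non-negative process satisfying such an inequality, with $\sum c_t<\infty$, has a finite limit, and that the subtracted terms are summable. Since $\sum(1-e^{-2\lambda_t})=\infty$, the limit is zero. \epf

\begin{lemma}\label{comp}
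Let $k\ge1$, $G=(\id+g_n)\circ\dots\circ(\id+g_1)$ and $S=\sum_i\|g_i\|_k\le S_0$. Then
$$
\|G-\id\|_k\le CS,\qquad\Big\|G-\id-\sum_ig_i\Big\|_{k-1}\le CS^2,
$$
where $C$ depends only on $k$, $m$ and $S_0$. If the norms of the $g_i$ are taken on a cube $Q$, the conclusions hold on $Q[S]$.
\end{lemma}

\pf Let $G_i$ be the composition of the first $i$ maps. Then $|G_i-\id|\le S$ and $|DG_i|\le e^S$. Let $2\le j\le k$, and suppose that the derivatives of orders $1,\dots,j-1$ of all the $G_i$ are bounded by $C$. By the chain rule,
$$
|D^jG_i|\le(1+\|g_i\|_k)|D^jG_{i-1}|+C\|g_i\|_k ,
$$
so the derivatives of order $j$ are bounded too. Now $G_i-\id=\sum_{a\le i}g_a\circ G_{a-1}$, which gives the first estimate for every $G_i$. By the mean value formula, $\|g_i\circ G_{i-1}-g_i\|_{k-1}\le C\|g_i\|_kS$. Summing over $i$ gives the second estimate. \epf

\begin{lemma}\label{interp}
Let $k\ge1$ and $\lambda>0$, and let $Q\subset\R^m$ be a cube with side at least $(k+3)/\lambda$. Put $\Gamma=Q[1/\lambda]\cap\lambda^{-1}\mathbb Z^m$. Then, for $g\in C^k(Q)$ and $0\le i\le k$,
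$$
\sup_Q|D^ig|\le C\Big(\lambda^i\max_\Gamma|g|+\lambda^{i-k}\sup_Q|D^kg|\Big),
$$
where $C$ depends only on $k$ and $m$.
\end{lemma}

\pf This is a form of the Landau--Kolmogorov inequality. By scaling, take $\lambda=1$, and let $i<k$. Each $z\in Q$ is within a bounded distance of a block of $k\times\dots\times k$ consecutive points of $\Gamma$. On that block, the Taylor polynomial of $g$ at $z$ of degree $k-1$ is bounded by $\max_\Gamma|g|+C\sup_Q|D^kg|$. Lagrange interpolation on the block reproduces this polynomial, and so bounds its derivatives at $z$. \epf

\end{document}
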